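# Feasible Paths in Mixed $\mathcal H_2/\mathcal H_\infty$ Policy Optimization: Sharp Bounds on the Number of Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time mixed $\mathcal H_2/\mathcal H_\infty$ state-feedback design has a path-connected feasible set and no spurious stationary points. We ask how many steps it takes to reach the optimum when each step must stay feasible along its whole length. For the single-channel problem with positive definite weights and noise covariance, the worst-case number of straight steps is $\Theta(\kappa^{1/4})$, where $\kappa$ is a condition number of the data and the initial cost. For polynomial arcs of fixed degree $d$ and plants with at most $n$ states, $n\ge2$ fixed, it is $\Theta(\kappa^{1/(4d)})$. The lower bounds come from a harmonic oscillator and allow full knowledge of the model. The number of steps can be exponential in the input length, even when the robustness level is far above its minimum. We also show that policy iteration can need $\Omega(\kappa^{1/2})$ iterations, and we prove a global superlinear rate that matches this on the oscillator up to a factor $\sqrt{\log\kappa}$.

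## 1 Introduction

Mixed $\mathcal H_2/\mathcal H_\infty$ design minimizes a bound on the nominal cost over policies with a prescribed robustness level [1, 2]. Policy optimization approaches it by adjusting a feedback gain while keeping that guarantee.

Pai, Watanabe, Tang and Zheng [3] recently showed that the landscape is benign. The feasible set is path-connected, the problem has an extended convex lifting, and every stationary point is globally optimal. In their experiments, policy iteration is also much faster than semidefinite programming.

This paper determines how far that connectivity can be strengthened. A line in the lifted variables becomes a rational curve in the policy space, whereas most algorithms move along straight lines. We show that the feasible set can hug such a curve so closely that no choice of directions and step sizes traverses it quickly.

### 1.1 Our contributions

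We study the single-channel problem under Assumption 1 below. The condition number $\kappa$ is defined in (4).

1. **A lower bound for all feasible paths.** On an oscillator with two states and one input, reaching twice the optimal cost requires $\Omega(\kappa^{1/4})$ feasible segments, or $\Omega(\kappa^{1/(4d)}/d)$ feasible arcs of degree $d$ (Theorem 1).

2. **Matching upper bounds.** Every feasible policy can be joined to the optimum by at most $3+2\kappa^{1/4}$ feasible segments, in any dimension. It can also be joined by $n+2+O_d(\nu\kappa^{1/(4d)})$ arcs of degree $d$, where $\nu$ counts the oscillatory modes of the optimal worst-case closed loop (Theorem 2).

3. **Complexity of policy iteration.** Policy iteration can need $\Omega(\kappa^{1/2})$ iterations. Up to logarithmic factors, $\sqrt{n\kappa}+1$ iterations always suffice (Theorem 3).

The first result does not apply to methods that jump over infeasible policies, such as a direct Riccati solver. The paths in the second result are built from the model and the optimal solution.

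### 1.2 Related work

**Geometry of the feasible set.** Connectivity is studied in [3, 4], convex lifting in [5], and topological obstructions to convex reformulation in [6]. These works do not count steps. We know of no earlier lower bound on the number of feasible steps under an $\mathcal H_\infty$ constraint.

**Policy iteration.** Zhang, Hu and Başar [7] proved that single-channel policy iteration preserves feasibility and converges globally at a sublinear rate and locally at a quadratic rate. Cui and Molu [8, Theorem 1] obtained a global linear rate, stated through a constant that exists on each sublevel set. Our rate is explicit, superlinear and nearly attained.

**Borrowed techniques.** Counting segments in a thin region is an established way to prove lower bounds for interior-point methods [9]. That degree-$d$ arcs approximate conics to order $2d$ is known in geometric design [10, 11], and we adapt the factorization idea of [11]. Inverting a difference of Riccati solutions is classical [12]. Our log-determinant potential is modeled on the analysis of quasi-Newton methods [13].

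### 1.3 Paper outline

Section 2 states the problem. Sections 3 and 4 give the lower and upper bounds, Section 5 treats policy iteration, and Section 6 concludes. Technical proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the spectral norm, $M^\dagger$ for the pseudoinverse, and $\preceq$ for the semidefinite order.

## 2 Preliminaries

### 2.1 The mixed design

Consider $\dot x=Ax+Bu+B_ww$ with $x\in\mathbb R^n$ and $u=Kx$. Put $A_K=A+BK$, $W=B_wB_w^\top$ and $G=BR^{-1}B^\top$. The feasible set is

$$\mathcal K_\beta=\left\{K:\ A_K\text{ Hurwitz},\ \left\|\begin{bmatrix}Q^{1/2}\\R^{1/2}K\end{bmatrix}(sI-A_K)^{-1}B_w\right\|_{\mathcal H_\infty}<\beta\right\}.$$

Let $\beta^*$ be the infimum of the levels at which it is nonempty.

**Assumption 1.** The matrices $Q,R,W$ are positive definite, $B\neq0$, and $\beta>\beta^*$.

Define
$$\mathcal R_K(P)=A_K^\top P+PA_K+\beta^{-2}PWP+Q+K^\top RK,\qquad \mathsf K(P)=-R^{-1}B^\top P.$$
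We use two known facts.

- **Bounded real lemma** [14, Corollary 13.24]. We have $K\in\mathcal K_\beta$ if and only if $\mathcal R_K(P)\prec0$ for some $P\succ0$, called a *certificate*. In that case $\mathcal R_K(P)=0$ has a unique solution $P_K\succ0$ with $A_K+\beta^{-2}WP_K$ Hurwitz.
- **The optimum** [3, Corollary 3 and Theorem 5]. The mixed cost $J(K)=\operatorname{tr}(P_KW)$ has a unique minimizer $K_*\in\mathcal K_\beta$. It satisfies $K_*=\mathsf K(P_*)$, where $P_*=P_{K_*}$.

Write $J_*=J(K_*)$ and $X_*=P_*^{-1}$. The optimal worst-case closed loop $A_*=A+(\beta^{-2}W-G)P_*$ is Hurwitz. *Policy iteration* is the update $K\mapsto K^+=\mathsf K(P_K)$.

### 2.2 Lifted identities

Let $F(X)=AX+XA^\top+XQX+\beta^{-2}W-G$. For $X=P^{-1}\succ0$ and symmetric $D$, direct expansion gives

$$X\mathcal R_K(P)X=F(X)+X(K-\mathsf K(P))^\top R\,(K-\mathsf K(P))X,\tag{1}$$

$$F(X+tD)=(1-t)F(X)+tF(X+D)-t(1-t)DQD.\tag{2}$$

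In particular, $F(P_K^{-1})\preceq0$ and $F(X_*)=0$. With $g=(\|G\|/\lambda_{\min}(Q))^{1/2}$, every symmetric $S$ satisfies

$$SGS\preceq g^2\|S\|^2Q.\tag{3}$$

The next lemma collects standard facts (cf. [7]). Appendix A has a short proof.

**Lemma 1.** *Under Assumption 1, let $K\in\mathcal K_\beta$.*

1. *If $P$ is symmetric and $\mathcal R_K(P)\preceq0$, then $P\succeq P_K$.*
2. *There are matrices $P\succ P_K$, arbitrarily close to $P_K$, that certify the whole segment $[K,K^+]$.*
3. *$P_*\preceq P_{K^+}\preceq P_K$.*

### 2.3 Problem statement

A *feasible arc of degree $d$* is a polynomial map $[0,1]\to\mathcal K_\beta$ of degree at most $d$. A *feasible path of degree $d$* is a finite concatenation of such arcs. Let $N_d(K_0)$ be the least number of arcs in such a path from $K_0$ to $K_*$.

Many methods generate feasible paths of degree one. Examples are policy iteration, line searches that stop before the boundary, and trust-region methods with feasible convex regions. So does any method whose consecutive iterates share a certificate, since $\mathcal R_K(P)$ is convex in $K$.

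We seek the worst-case growth of $N_d(K_0)$ in terms of

$$\kappa=\frac{\|G\|\,J(K_0)^2}{\lambda_{\min}(Q)\,\lambda_{\min}(W)^2}.\tag{4}$$

This number does not involve the margin $\beta-\beta^*$. Note that $g\operatorname{tr}P_{K_0}\le\sqrt\kappa$.

## 3 A Lower Bound for All Feasible Paths

### 3.1 The oscillator

Let $\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. Take $\sigma,\delta\ge0$ with $\eta:=\sigma+\delta<1$, and $0<q\le\eta/13$. Consider

$$A=\Omega-\sigma I,\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad B_w=I,\quad Q=qI,\quad R=1,\quad \beta^{-2}=\frac{1-\delta}2.\tag{5}$$

Write policies as $K=-[k_1\ \ k_2]$, and fix $K_0=-[1/2\ \ 3/2]$.

**Theorem 1.** *There are absolute constants $c,\eta_0>0$ such that the following holds for (5) whenever $\eta\le\eta_0$. The policy $K_0$ is feasible, and $2<J(K_0)\le3$. For every $d\ge1$, every feasible path of degree $d$ from $K_0$ to a policy with $J\le2J_*$ has at least*
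$$c\,d^{-1}\eta^{-1/(4d)}$$
*arcs.*

Two choices of parameters are of interest.

**Example 1 (Undamped oscillator).** Take $\sigma=0$ and $\delta=13q$. Then $4/q<\kappa\le9/q$, so the bound is $\Omega(\kappa^{1/(4d)}/d)$.

**Example 2 (Large robustness margin).** Take $\delta=0$, $\sigma=\eta$ and $q=\eta^3$, so $\beta=\sqrt2$. The policy $K=0$ has $\mathcal H_\infty$ norm $\sqrt q/\sigma=\sqrt\eta$. Hence $\beta/\beta^*\ge\sqrt{2/\eta}$, and yet $\Omega(\eta^{-1/4})$ segments are needed.

With $\eta=2^{-b}$, both examples have $O(b)$-bit descriptions (specifying $\beta^2$), and they need $\Omega(2^{b/4})$ segments.

**Remark 1 (Comparison with LQR).** The stabilizing set of (5) is convex, because $\operatorname{tr}A_K$ and $\det A_K$ are affine in $K$. Without the $\mathcal H_\infty$ constraint, one segment would suffice.

### 3.2 Proof of Theorem 1

Let $Z_\tau=\begin{bmatrix}\tau&-1/4\\-1/4&\tau\end{bmatrix}$. For symmetric $X$ with $\tau=\frac12\operatorname{tr}X$, a direct calculation gives

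$$F(X)=2\Omega(X-Z_\tau)+qX^2-2\sigma X-\tfrac\delta2I.\tag{6}$$

For $\tau\in[3/4,9/4]$, each eigenvalue $\lambda$ of $Z_\tau$ lies in $[1/2,5/2]$. Thus $q\lambda^2<\eta/2\le2\sigma\lambda+\delta/2$, and $F(Z_\tau)\prec0$. By (1) and Lemma 1, the policy
$$\mathsf K(Z_\tau^{-1})=-\frac{[1/4\ \ \tau]}{\tau^2-1/16}$$
is feasible, with cost at most $2\tau/(\tau^2-1/16)$. The values $\tau=3/4$ and $\tau=9/4$ give

$$K_0\in\mathcal K_\beta,\qquad J(K_0)\le3,\qquad J_*\le9/10.\tag{7}$$

These policies lie on the hyperbola $k_2^2=k_1^2+4k_1$. The key point is that every feasible policy with $k_1\ge1/4$ lies close to it.

**Lemma 2.** *There are absolute constants $C\ge1$ and $\eta_0>0$ such that, for $\eta\le\eta_0$, every $K\in\mathcal K_\beta$ with $k_1\ge1/4$ satisfies*
$$|k_2^2-k_1^2-4k_1|\le Ck_1^2\sqrt\eta,\qquad J(K)>2,\qquad \|K-K^+\|\le6\sqrt\eta\,J(K).$$

**Proof.** Let $X=P_K^{-1}$, $\tau=\frac12\operatorname{tr}X$ and $\xi=(K-K^+)X=KX+B^\top$. By (1) and (6),
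$$2\Omega(X-Z_\tau)=\left(2\sigma X+\tfrac\delta2I\right)-\left(qX^2+\xi^\top\xi\right).$$
The left side has trace zero. Both terms on the right are therefore positive semidefinite with the same trace $\rho=\delta+4\sigma\tau\le\eta(1+4\tau)$. Consequently,

$$\|\xi\|\le\sqrt\rho,\qquad\|X-Z_\tau\|\le\rho/2.\tag{8}$$

Since $\|K\|\ge1/4$,
$$\tau-\tfrac14-\tfrac\rho2\le\lambda_{\min}(X)\le4\|KX\|\le4(1+\sqrt\rho)\le6+2\rho.$$
For $\eta\le1/100$, this gives $\tau\le7$ and $\rho\le29\eta$. The third claim follows from $K-K^+=\xi P_K$.

By (8), the row vector
$$KZ_\tau+B^\top=[\,k_2/4-\tau k_1\quad 1+k_1/4-\tau k_2\,]$$
has norm $O(\sqrt\eta\,\|K\|)$. For small $\eta$, its first entry shows that $\|K\|=O(k_1)$. Dividing both entries by $k_1$, we obtain
$$k_2/k_1=4\tau+O(\sqrt\eta),\qquad 1/k_1=4\tau^2-1/4+O(\sqrt\eta).$$
Eliminating $\tau$ proves the first claim.

Finally, $1/k_1\le4$ gives $\tau\le\sqrt{17}/4+O(\sqrt\eta)$. By (8), $\det X\le\tau^2-(1/4-\rho/2)^2$. Hence
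$$\frac1{J(K)}=\frac{\det X}{2\tau}\le\frac\tau2-\frac{(1/4-\rho/2)^2}{2\tau}\le\frac2{\sqrt{17}}+O(\sqrt\eta)<\frac12$$
for small $\eta$. ∎

We now count arcs, decreasing $\eta_0$ so that $C\sqrt{\eta_0}\le1$. By (7) and Lemma 2, the path starts at $k_1=1/2$ and ends at $k_1<1/4$. The $k_1$-ranges of its arcs thus cover $[1/4,1/2]$.

Suppose one range meets $[1/4,1/2]$ in an interval of length $\ell>0$. Choose a subarc on which $k_1$ stays in this interval and runs between its endpoints. Reparametrize it affinely by $s\in[0,1]$, and put
$$u=k_1+2+k_2,\qquad v=k_1+2-k_2.$$
These are polynomials of degree at most $d$. By Lemma 2, $|uv-4|\le C\sqrt\eta$ and $|u|,|v|\le5$ on $[0,1]$. In particular, neither vanishes there.

The sum $u+v$ changes by $2\ell$. Exchanging $u$ and $v$ if necessary, we find $s_0\in[0,1]$ with $|u'(s_0)|\ge\ell$. Since $u'(s_0)/u(s_0)$ is the sum of $1/(s_0-z)$ over the complex roots $z$ of $u$, some root satisfies $|z-s_0|\le5d/\ell$.

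Bernstein's lemma [15, Theorem 5.5.7], applied to an interval, implies that every polynomial $p$ of degree at most $2d$ obeys
$$|p(z)|\le(2|2z-1|+1)^{2d}\max_{[0,1]}|p|,\qquad z\in\mathbb C.$$
Taking $p=uv-4$ at our root gives $4\le C\sqrt\eta\,(21d/\ell)^{2d}$. Thus $\ell\le21Cd\,\eta^{1/(4d)}$. The lengths $\ell$ sum to at least $1/4$, which proves Theorem 1 with $c=1/(84C)$. ∎

## 4 Matching Upper Bounds

### 4.1 The oscillator is a worst case

Let $\nu$ be the number of nonreal conjugate pairs of eigenvalues of $A_*$, counted with multiplicity.

**Theorem 2.** *Under Assumption 1, every $K_0\in\mathcal K_\beta$ satisfies*

$$N_1(K_0)\le3+2\kappa^{1/4}.\tag{9}$$

*Moreover, for every $d\ge1$ there is a constant $C_d$, depending only on $d$, such that*

$$N_d(K_0)\le n+2+C_d\,\nu\,\kappa^{1/(4d)}.\tag{10}$$

Combining this with Example 1 at $q=9/\kappa$ determines the exponents.

**Corollary 1.** *Fix $n\ge2$ and $d\ge1$. Over instances satisfying Assumption 1 with at most $n$ states and condition number at most $\kappa$, the largest value of $N_d(K_0)$ is $\Theta(\kappa^{1/(4d)})$ as $\kappa\to\infty$. For $d=1$, this also holds with no restriction on the dimension.*

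If $A_*$ has real spectrum, (10) gives $n+2$ segments regardless of conditioning. Oscillatory modes, and hence at least two states, are therefore necessary for Theorem 1.

**Remark 2 (Two channels).** The feasible set in the two-channel problem of [3] depends only on the $\mathcal H_\infty$ channel. Applying Theorem 2 to that channel at both endpoints joins any two feasible policies through $K_*$. Theorem 1 gives hard two-channel instances, since the single-channel problem is a special case.

### 4.2 Proof of Theorem 2

Put $\bar\kappa=2\kappa$. We first split the passage to the optimum into changes of rank at most two.

**Lemma 3.** *There are matrices $P^0\succeq P^1\succeq\dots\succeq P^k\succ0$, with $k=n-\nu$, such that:*

1. *$g\operatorname{tr}P^0\le\sqrt{\bar\kappa}$, and $F((P^i)^{-1})\prec0$ for all $i$;*
2. *the segments $[K_0,\mathsf K(P^0)]$ and $[\mathsf K(P^k),K_*]$ are feasible;*
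3. *exactly $\nu$ of the differences $P^{i-1}-P^i$ have rank two, and the others have rank one.*

The proof is in Appendix B.1. For any two indices $i<j$, write

$$D=(P^j)^{-1}-(P^i)^{-1}\succeq0,\qquad X(t)=(P^i)^{-1}+tD,\qquad P(t)=X(t)^{-1}.\tag{11}$$

The last term of (2) provides room around the curve $\mathsf K(P(t))$.

**Lemma 4.** *In the setting (11), the following hold.*

1. *Suppose $\hat P$ and $S$ are symmetric, $t\in[0,1]$, and*
$$(\hat P-P(t))X(t)=SD,\qquad g^2\|S\|^2\le t(1-t).$$
*Then $\mathsf K(\hat P)\in\mathcal K_\beta$.*
2. *For $0\le a<b\le1$, the segment $[\mathsf K(P(a)),\mathsf K(P(b))]$ is feasible if*
$$g^2(b-a)^2\|P(a)-P(b)\|^2\le4b(1-a).\tag{12}$$

**Proof.** For part 1, equations (1)–(3) give
$$X(t)\mathcal R_{\mathsf K(\hat P)}(P(t))X(t)=F(X(t))+DSGSD\preceq(1-t)F(X(0))+tF(X(1))\prec0.$$

For part 2, let $\theta\in[0,1]$, $\hat P=(1-\theta)P(a)+\theta P(b)$ and $t=(1-\theta)a+\theta b$. We have $P(a)X(t)=I+(t-a)P(a)D$, and likewise for $b$. Hence $(\hat P-P(t))X(t)=SD$ with
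$$S=\theta(1-\theta)(b-a)(P(a)-P(b)).$$
By (12), $g^2\|S\|^2\le\theta b\,(1-\theta)(1-a)\le t(1-t)$, so part 1 applies. ∎

**Proof of (9).** Use (11) with $i=0$ and $j=k$. Set
$$\psi(t)=\arcsin\sqrt t,\qquad \ell(t)=g\operatorname{tr}(P(0)-P(t))\le\sqrt{\bar\kappa}.$$
Let $\Delta\psi$ and $\Delta\ell$ denote increments over $[a,b]$. Then
$$b-a=\sin(\Delta\psi)\sin(\psi(a)+\psi(b))\le2\Delta\psi\sqrt{b(1-a)}.$$
Also $g\|P(a)-P(b)\|\le\Delta\ell$, since $P(t)$ is nonincreasing. Thus (12) holds whenever $\Delta\psi\,\Delta\ell\le1$.

The function $2\psi/\pi+\ell/\sqrt{\bar\kappa}$ increases continuously from $0$ to at most $2$. Divide its range into $N$ equal parts. On each part, the arithmetic–geometric mean inequality gives $\Delta\psi\,\Delta\ell\le\pi\sqrt{\bar\kappa}/(2N^2)$. So $N=\lceil2\kappa^{1/4}\rceil$ suffices. Adding the two segments of Lemma 3 proves (9). ∎

For (10), we apply (11) to consecutive indices. When $D$ has rank two, $P(t)$ lies on a conic, which polynomial arcs can follow to order $2d$.

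**Lemma 5.** *If $D$ in (11) has rank two, then $\mathsf K(P(0))$ and $\mathsf K(P(1))$ can be joined by at most $1+C_d\kappa^{1/(4d)}$ feasible arcs of degree $d$.*

The proof is in Appendix B.2. When $D$ has rank one, $P(t)$ runs along a straight segment by the Sherman–Morrison formula. Its image under $\mathsf K$ is feasible by Lemma 4 with $S=0$. Summing over the $k$ differences and adding the two end segments proves (10). ∎

## 5 Complexity of Policy Iteration

Let $K_{j+1}=K_j^+$, and define
$$L=n\kappa\log(1+\kappa),\qquad\chi=\frac{J(K_0)\operatorname{tr}(QX_*)}{\lambda_{\min}(Q)\lambda_{\min}(W)}.$$

**Theorem 3.** *Under Assumption 1, for every $K_0\in\mathcal K_\beta$ and $N\ge1$,*

$$\frac{J(K_{N+1})-J_*}{J_*}\le\chi\left(1+\frac NL\right)^{-N}.\tag{13}$$

*On the instances of Theorem 1, $J(K_N)\le2J_*$ requires $N\ge\eta^{-1/2}/72$.*

The proof, in Appendix C, views policy iteration as a proximal iteration for $F$.

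Since $N\log(1+N/L)\ge N^2/(N+L)$, the relative error in (13) is at most $\varepsilon\le\chi$ once
$$N\ge\sqrt{L\log(\chi/\varepsilon)}+\log(\chi/\varepsilon).$$

In Example 1, the trace of $F(X_*)=0$ gives $\operatorname{tr}X_*^2=13$, so $\chi\le3\sqrt{26}$. Reaching $2J_*$ there takes policy iteration $\Omega(\sqrt\kappa)$ and $O(\sqrt{\kappa\log\kappa})$ iterations. This is roughly the square of the least possible number of feasible segments.

## 6 Conclusions

Hidden convexity in mixed $\mathcal H_2/\mathcal H_\infty$ control does not guarantee feasible paths with few steps. Under Assumption 1, the worst-case number of segments is $\Theta(\kappa^{1/4})$, and no fixed polynomial degree makes it polylogarithmic.

It remains open whether a method using only policy evaluations can attain $O(\kappa^{1/4})$ feasible steps. Our results also do not decide the conjecture in [3] on two-channel policy iteration.

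## Appendix A Proof of Lemma 1

Let $\hat A=A_K+\beta^{-2}WP_K$, which is Hurwitz. Part 1 follows from
$$\mathcal R_K(P_K+E)=\hat A^\top E+E\hat A+\beta^{-2}EWE.$$

For part 2, take $E\succ0$ with $\hat A^\top E+E\hat A=-I$, and put $V=K-K^+$. For $\alpha\in[0,1]$, (1) gives
$$\mathcal R_{K-\alpha V}(P_K)=-\alpha(2-\alpha)V^\top RV\preceq-\alpha^2V^\top RV.$$
Expanding and completing the square in $\alpha V$ yields
$$\mathcal R_{K-\alpha V}(P_K+sE)\preceq-sI+s^2E(G+\beta^{-2}W)E\prec0$$
for all small $s>0$.

For part 3, $\mathcal R_{K^+}(P_K)\preceq0$ and part 1 give $P_{K^+}\preceq P_K$. Next let $\tilde A=-(A+X_*Q)$. The equation $F(X_*)=0$ reads $\tilde AX_*=X_*A_*^\top$, so $\tilde A$ is Hurwitz. With $D=X_*-P_{K^+}^{-1}$,
$$\tilde AD+D\tilde A^\top+DQD=F(P_{K^+}^{-1})\preceq0.$$
Hence $D\succeq0$. ∎

## Appendix B Proofs in Section 4

### B.1 Proof of Lemma 3

By Lemma 1, $K_0$ has a certificate $P^0\succ P_{K_0}\succeq P_*$ with $g\operatorname{tr}P^0\le\sqrt{\bar\kappa}$. By (1), $F((P^0)^{-1})\prec0$, and $P^0$ certifies $[K_0,\mathsf K(P^0)]$.

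For $P=P_*+Z^{-1}$ with $Z\succ0$, expansion around $P_*$ gives

$$ZPF(P^{-1})PZ=A_*Z+ZA_*^\top+\beta^{-2}W-G.\tag{14}$$

Choose an orthonormal basis in which $A_*$ is in real upper Schur form. There are $k$ diagonal blocks, of which $\nu$ have size two.

There is a conformable matrix $M=\operatorname{diag}(M_1,\dots,M_k)\succ0$ with $A_*M+MA_*^\top\prec0$. To construct it, append a Lyapunov matrix for each successive block, scaled by a small $\epsilon>0$. The new diagonal and off-diagonal blocks are both of order $\epsilon$, so the Schur complement is negative definite.

Let $M^{(i)}=\operatorname{diag}(M_1,\dots,M_i,0,\dots,0)$. By triangularity, $A_*M^{(i)}+M^{(i)}A_*^\top$ is a leading principal submatrix of $A_*M+MA_*^\top$ padded with zeros. It is therefore negative semidefinite. For $s>0$, define
$$P^i=P_*+\left((P^0-P_*)^{-1}+sM^{(i)}\right)^{-1}.$$
These matrices decrease and have the required rank differences. By (14), they satisfy $F((P^i)^{-1})\prec0$. Finally, $P^k\to P_*$ as $s\to\infty$. For large $s$, the policy $\mathsf K(P^k)$ lies in a ball around $K_*$ contained in the open set $\mathcal K_\beta$. ∎

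### B.2 Proof of Lemma 5

We always have $g^2\|P(a)-P(b)\|^2\le\bar\kappa$. If $\bar\kappa\le4$, (12) gives a single segment, so assume $\bar\kappa>4$. By (12), one segment handles $[0,1/\bar\kappa]$, and one handles $[a,1]$ for any $a\ge1-1/\bar\kappa$. It remains to cross the middle interval.

**Step 1: Local coordinates.** Let $\zeta(t)=\min(t,1-t)$, and fix $t_0$ with $\zeta_0:=\zeta(t_0)\ge1/\bar\kappa$. Write
$$P(t_0)^{1/2}DP(t_0)^{1/2}=\mu_1e_1e_1^\top+\mu_2e_2e_2^\top$$
with orthonormal $e_1,e_2$ and $\mu_1\ge\mu_2>0$. Since $t_0D\preceq X(t_0)$, we have $\mu_1\le1/\zeta_0$. Put $v_i=P(t_0)^{1/2}e_i$, so $g\|v_i\|^2\le\sqrt{\bar\kappa}$. Define
$$\hat P(y_1,y_2)=P(t_0)-\mu_1y_1v_1v_1^\top-\mu_2y_2v_2v_2^\top.$$
For $t=t_0+\tau$,
$$P(t)=\hat P\left(\frac\tau{1+\mu_1\tau},\frac\tau{1+\mu_2\tau}\right),\qquad\mu_2v_2^\top X(t)=(1+\mu_2\tau)v_2^\top D.$$
Changing the second coordinate by $\epsilon$ thus corresponds to $S=-\epsilon(1+\mu_2\tau)v_2v_2^\top$ in Lemma 4. The resulting policy is feasible if

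$$\bar\kappa\,\epsilon^2(1+\mu_2\tau)^2\le t(1-t).\tag{15}$$

**Step 2: One arc.** The Butterworth polynomial of degree $d$ has positive coefficients and satisfies $\varphi(x)\varphi(-x)=1+(-1)^dx^{2d}$. Rescale its argument so that
$$\varphi(0)=\varphi'(0)=1,\qquad\varphi(x)\varphi(-x)=1+\gamma x^{2d},$$
where $\gamma$ depends only on $d$. With $\omega=\mu_1-\mu_2\le1/\zeta_0$, set
$$y_1(s)=\frac{1-\varphi(-\omega s)}\omega,\qquad y_2(s)=\frac{\varphi(\omega s)-1}\omega,\qquad0\le s\le h\zeta_0.$$
Both equal $s$ when $\omega=0$. The curve $\mathsf K(\hat P(y_1(s),y_2(s)))$ has degree at most $d$ and starts at $\mathsf K(P(t_0))$.

Let $\tau=y_1/(1-\mu_1y_1)$, so that $y_1=\tau/(1+\mu_1\tau)$. The error in the second coordinate is
$$\epsilon=y_2-\frac{y_1}{1-\omega y_1}=\frac{\gamma\,\omega^{2d-1}s^{2d}}{\varphi(-\omega s)}.$$

Since $\omega s\le\mu_1s\le h$, we have $\tau=s(1+O_d(h))$ and $\varphi(-\omega s)=1+O_d(h)$. For $h$ below a constant depending only on $d$, it follows that
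$$s/2\le\tau\le\zeta_0/2,\qquad|\epsilon|\le2|\gamma|h^{2d}\zeta_0,\qquad1+\mu_2\tau\le2,\qquad t(1-t)\ge\zeta_0/4.$$
Thus (15) holds if $64\gamma^2h^{4d}\bar\kappa\zeta_0\le1$. As $\bar\kappa\zeta_0\ge1$, both restrictions on $h$ are met by
$$h=c_d(\bar\kappa\zeta_0)^{-1/(4d)}$$
with a small constant $c_d>0$.

The arc is then feasible. At its end, shrink $\epsilon$ to zero along a segment, which preserves (15). These two arcs return to the curve $\mathsf K(P(t))$ and advance $t$ by at least $h\zeta_0/2$.

**Step 3: Counting.** During one advance, $\zeta(t)\le2\zeta_0$. The integral of $\zeta(t)^{1/(4d)-1}$ over it is therefore at least $(c_d/4)\bar\kappa^{-1/(4d)}$. The integral over $[0,1]$ is at most $8d$. Hence at most $(32d/c_d)\bar\kappa^{1/(4d)}$ advances cross the middle interval. ∎

## Appendix C Proof of Theorem 3

**Lower bound.** By Lemma 1 and (7), every iterate has cost at most $3$. While $k_1\ge1/4$, Lemma 2 bounds each step by $18\sqrt\eta$. Reaching $J\le2J_*$ requires $k_1$ to fall from $1/2$ to below $1/4$, so $N\ge\eta^{-1/2}/72$.

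**Upper bound.** Put $P_j=P_{K_j}$, $X_j=P_j^{-1}$ and $\Delta_j=X_j-X_{j-1}$. By Lemma 1, $\Delta_j\succeq0$ and $X_j\preceq X_*$. We may assume $X_0\ne X_*$.

Let $M_j=P_{j-1}GP_{j-1}$, so $M_j\preceq\kappa Q$ by (3). Identity (1) takes the proximal form

$$X\mathcal R_{K_j}(X^{-1})X=F(X)+(X-X_{j-1})M_j(X-X_{j-1}).\tag{16}$$

In particular, $F(X_j)=-\Delta_jM_j\Delta_j$.

**Step 1: The first iterate.** Let $U_j=X_j-X_0$ and $U=X_*-X_0$. Take $j=1$ and $X=X_0+tU$ with $t=1/(1+\kappa)$. By (2), the right side of (16) is at most $(t^2\kappa-t(1-t))UQU=0$. Lemma 1 then gives
$$U/(1+\kappa)\preceq U_1\preceq U_j\preceq U,\qquad j\ge1.$$

These matrices thus share a range, on which we take determinants. Put $r_j=\operatorname{tr}(U_j^\dagger\Delta_j)$. By concavity of $\log\det$,

$$\sum_{j=2}^{N+1}r_j\le\log\det U_{N+1}-\log\det U_1\le n\log(1+\kappa).\tag{17}$$

**Step 2: A trace identity.** Let $\Pi$ be the orthogonal projector onto the common range. For any $H\succeq0$ with this range,
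$$\operatorname{tr}(H^\dagger F(X_0+H))=\operatorname{tr}(H^\dagger F(X_0))+2\operatorname{tr}(\Pi(A+X_0Q))+\operatorname{tr}(QH).$$
Subtract the case $H=U_j$ from the case $H=U$. With $e_j=\operatorname{tr}(Q(X_*-X_j))$, this gives
$$\operatorname{tr}(U_j^\dagger\Delta_jM_j\Delta_j)=e_j-\operatorname{tr}\big((U_j^\dagger-U^\dagger)F(X_0)\big)\ge e_j,$$
because $U_j^\dagger\succeq U^\dagger$ and $F(X_0)\preceq0$. On the other hand, $\Delta_jU_j^\dagger\Delta_j\preceq r_j\Delta_j$ and $M_j\preceq\kappa Q$. Therefore
$$e_j\le\kappa r_j\operatorname{tr}(Q\Delta_j)=\kappa r_j(e_{j-1}-e_j).$$

**Step 3: The rate.** If some $r_j$ with $2\le j\le N+1$ vanishes, then $e_{N+1}=0$. Otherwise, apply Jensen's inequality to the convex decreasing function $r\mapsto\log(1+1/(\kappa r))$. With (17), this gives
$$e_{N+1}\le e_1\prod_{j=2}^{N+1}\left(1+\frac1{\kappa r_j}\right)^{-1}\le\operatorname{tr}(QX_*)\left(1+\frac NL\right)^{-N}.$$

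Finally,
$$X_*-X_j\preceq e_jQ^{-1}\preceq\frac{e_j\|P_0\|}{\lambda_{\min}(Q)}X_j.$$
Hence $P_j\preceq(1+e_j\|P_0\|/\lambda_{\min}(Q))P_*$. Taking the trace against $W$ and using $\|P_0\|\le J(K_0)/\lambda_{\min}(W)$ proves (13). ∎
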